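# AN ANORMAL ARC IN THE PROBLEM OF MAYER: LOCAL CONTROLLABILITY WITHOUT UNIFORM STABILIZATION BY CONTINUOUS FEEDBACK.

Claude

*Autonomous unpublished manuscript*

1\. **Introduction.** The paper of Morse and Myers [1] closes with the theorem that a normal arc lies in a family of admissible arcs which joins all neighboring pairs of end points and depends smoothly upon them. This asserts two things: that the neighboring points can be joined, and that they can be joined continuously. For an anormal arc the first may fail. When the first holds and the data are analytic, must the second hold too?

For an arc which is an equilibrium this is an open problem of Coron [2, § 11.2]. Its importance comes from the question whether a controllable system can be stabilized.

Brockett [3] showed that continuous feedback independent of the time does not always suffice. Sontag and Sussmann [4], in one dimension, and Coron [5], for systems without drift, removed the obstruction by letting the feedback depend on the time. Coron [6] then treated systems with drift which satisfy the Lie algebra rank condition, in dimension at least four. He obtained a continuous periodic stabilizing feedback whenever nearby states can be brought to the equilibrium in small time by small controls *depending continuously on the state*. The standard bracket criteria for controllability furnish such controls; see [2] and, for a recent account, Marbach [7, § 4.6]. An affirmative answer would therefore have stabilized every analytic system of dimension at least four which is locally controllable in small time.

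We show that the answer is negative, and that the conclusion about stabilization is itself false. We exhibit a polynomial system with nine states and four controls, affine in the controls, which has the following properties.

* It is locally controllable at the origin in arbitrarily small time and with arbitrarily small controls (Theorem 1).
* No continuous family of admissible arcs containing the equilibrium arc joins the neighboring points to the origin (Theorem 2).
* No continuous feedback makes the origin stable and attracts a neighborhood of it uniformly. The feedback may depend on the time in any continuous manner, and may have finitely many internal states. For periodic feedback this excludes asymptotic stability altogether (Theorem 3).

The same holds with five states if the controls may enter nonlinearly. We know of no earlier analytic system, locally controllable in small time, with either of the last two properties. We do not treat a single control, or non-periodic feedback whose attraction is not uniform. Discontinuous feedback applied by sampling, as in Clarke, Ledyaev, Sontag and Subbotin [8], is not excluded.

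The last section explains the example in terms of normalcy. An arc which is the end of a *path* of normal arcs with the same end points lies in a continuous joining family. The example shows that being the limit of a *sequence* of such arcs is not enough.

Three earlier ideas enter the construction. Circles through the equilibrium occur in an example of Artstein [9], which is asymptotically controllable but not locally controllable. Kawski [10] found that local controllability may require unboundedly many oscillations. The use of an integrated square to enforce a relation is familiar from Liu and Sussmann [11], and serves to enforce a singular differential equation in Cavallucci, Le Donne and Nicolussi Golo [12]. The new element is a resonance condition. It confines the size of every small arc that brings certain states to the origin to a sequence of separated intervals.

2\. **The problem.** As in [1], the independent variable is $x$; it plays the part of the time. Consider a system

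$$y'=f(y,u),\qquad f(0,0)=0, \tag{2.1}$$

where $y$ has $n$ components and $f$ is analytic. An *admissible arc* is a locally absolutely continuous solution corresponding to a measurable control $u(x)$. The arc $y=0$, $u=0$ on an interval $0\le x\le T$ will be denoted by $E$.

An admissible arc with bounded control is *normal* if the pairs of end values of the solutions of its equations of variation fill the space of $2n$ dimensions. By [1, § 5] this is the property there called normal $(A)$.

The system is *locally controllable in small time* if for every $T>0$ and $\epsilon>0$ there is a neighborhood of the origin in which each point can be joined to each other point by an admissible arc on $[0,T]$ with $|y|<\epsilon$ and $|u|<\epsilon$.

We now define the example. Let $p$ and $s$ be complex variables and $z$ a real variable. Put

$$w=p^6+s\operatorname{Re}(p^2). \tag{2.2}$$

Let $w'$ denote the polynomial in $p,s,p',s'$ and their conjugates obtained by differentiating (2.2), and put

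$$U=|p'|^2p'-ip^2,\qquad V=p^2w'-(1+6p)\,w\,p', \tag{2.3}$$

$$L(p,s,p',s')=|U|^2+|V|^2-|p|^{36}. \tag{2.4}$$

Our first system is the single differential condition

$$z'=z^2+L(p,s,p',s'). \tag{I}$$

Here $y=(p,s,z)$ has five real components, and $p',s'$ are the controls. Our second system is

$$p'=P,\quad s'=S,\quad P'=u_1+iu_2,\quad S'=u_3+iu_4,\quad z'=z^2+L(p,s,P,S). \tag{II}$$

It has nine real states and is affine in its four controls. In real coördinates both systems are polynomial, with integer coefficients. The components $(p,s,z)$ of an admissible arc of (II) form an admissible arc of (I).

Since $L$ has no terms of degree less than four, the variation of $z$ along $E$ is constant. Thus $E$ is anormal for both systems.

3\. **The loops. Controllability.** We first construct small closed curves on which $U=V=0$.

Let $k$ be a positive integer and $a=k\pi$. Let $b(x)$ be a maximal solution of

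$$b'=(a^2+b^2)^{2/3}.$$

It increases from $-\infty$ to $+\infty$ on an interval of length

$$T_k=a^{-1/3}\int_{-\infty}^{\infty}(1+t^2)^{-2/3}\,dt,$$

and $T_k$ tends to zero as $k$ becomes infinite. On this interval put

$$q=a-ib,\qquad p=\frac1q,\qquad s=\frac{\bar q^{\,2}}{q^4}\,g(b),\qquad g(b)=\frac{e^{i(a+b)}-1}{a^2-b^2}. \tag{3.1}$$

Because $e^{2ia}=1$, the singularities of $g$ at $b=\pm a$ are both removable.

We have $p'=ib'p^2=ip^2|p|^{-4/3}$, so that $U=0$. Moreover

$$\operatorname{Re}(p^2)=(a^2-b^2)\,|q|^{-4}, \tag{3.2}$$

and hence $w=p^6e^{i(a+b)}$. Differentiating, and using $ib'=p'/p^2$, we find $V=0$.

To estimate these functions, note that

$$G(t)=\frac{e^{it}-1}{t}=i\int_0^1e^{i\sigma t}\,d\sigma$$

and all its derivatives have modulus at most 1 for real $t$. We have $g=-G(b-a)/(a+b)$ for $b\ge0$, and $g=G(b+a)/(a-b)$ for $b\le0$. Since $a+|b|\ge|q|\ge1$, the function $g$ and its first two derivatives are $O(|q|^{-1})$. Here and below the constants are independent of $k$. With subscripts denoting derivatives with respect to $b$, we obtain

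$$s,\ s_b,\ s_{bb}=O(|q|^{-3}),\qquad p_b=O(|q|^{-2}),\qquad p_{bb}=O(|q|^{-3}).$$

Also $b'=|q|^{4/3}$ and $b''=O(|q|^{5/3})$. The chain rule now gives

$$p,\ p',\ p'',\ s,\ s',\ s''=O(|q|^{-1/3}). \tag{3.3}$$

Now $|q|\ge k\pi$, and $|q|$ becomes infinite at both ends of the interval. The pair $(p,s)$, extended by zero, is therefore twice continuously differentiable on the whole axis. As $k$ becomes infinite it tends uniformly to zero with its first two derivatives. We call it the $k$-th *loop*.

If the loop is multiplied by a real number $\theta$, then $U$ becomes $(\theta^3-\theta^2)ip^2$. Where the original $p$ is not zero we consequently have

$$L=-|p|^{36}<0\quad(\theta=1),\qquad L\ge\frac{|p|^4}{64}-\frac{|p|^{36}}{2^{36}}>0\quad(\theta=\tfrac12). \tag{3.4}$$

THEOREM 1. *Let $T>0$ and $\epsilon>0$. Each of the systems* (I) *and* (II) *has a normal arc on $[0,T]$ which begins and ends at the origin, and along which $|y|<\epsilon$ and $|u|<\epsilon$. Both systems are locally controllable in small time.*

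Consider (II). Take $k$ so large that $T_k<T/2$. Let $c_1$ and $c_2$ be translates of the $k$-th loop, supported in $(0,T/2)$ and $(T/2,T)$ respectively, and set

$$(p,s)=\theta_1c_1+\theta_2c_2,\qquad \tfrac12\le\theta_1,\theta_2\le1. \tag{3.5}$$

Along these curves $L$ tends uniformly to zero as $k$ becomes infinite. For large $k$, therefore, the solution of $z'=z^2+L$ with $z(0)=0$ and the solution with $z(T)=0$ both exist on $[0,T]$, and the resulting arcs satisfy $|y|,|u|<\epsilon/2$.

The values of these two solutions at $T/2$ depend only on $\theta_1$ and only on $\theta_2$, respectively. Call them $Z_1(\theta_1)$ and $Z_2(\theta_2)$. A solution vanishing at $x_0$ satisfies

$$z(x)=\int_{x_0}^x\exp\Big(\int_t^xz\Big)L(t)\,dt .$$

Hence (3.4) gives

$$Z_1(1)<0<Z_1(\tfrac12),\qquad Z_2(\tfrac12)<0<Z_2(1).$$

The ranges of $Z_1$ and $Z_2$ thus have an interval in common. The critical values of the smooth function $Z_1$ have measure zero, so we can choose $\theta_1,\theta_2$ with

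$$Z_1(\theta_1)=Z_2(\theta_2),\qquad Z_1'(\theta_1)\ne0 .$$

The two solutions then coincide, and give an admissible arc $E^*$ from the origin to the origin. If $\theta_1$ is varied while $z(0)$ is held at zero, then at $E^*$

$$\frac{\partial z(T)}{\partial\theta_1}=Z_1'(\theta_1)\exp\Big(2\int_{T/2}^Tz\Big)\ne0. \tag{3.6}$$

Now let end points $y^1,y^2$ near the origin be given. Add to (3.5) the pair of cubic polynomials which has the prescribed values of $p,s,P,S$ at $0$ and $T$, and integrate the equation for $z$ from its prescribed initial value. By (3.6) and the implicit function theorem, $\theta_1$ can be determined as a smooth function of $(y^1,y^2)$ so that $z(T)$ also has its prescribed value.

We obtain a family of admissible arcs which depends smoothly on $(y^1,y^2)$, joins $y^1$ to $y^2$, and reduces to $E^*$ at $(0,0)$. For small $(y^1,y^2)$ its arcs satisfy $|y|,|u|<\epsilon$. Its variations along $E^*$ have arbitrary end values, so that $E^*$ is normal.

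For (I) we use the same family with the end values of $P$ and $S$ equal to zero.

4\. **The amplitude condition.** The families just found come as near to $E$ as we please, but do not contain it. The following lemma shows why this cannot be remedied.

By the *amplitude* of an arc we mean the number

$$\rho=\max|p(x)|.$$

We allow the interval $[0,\infty)$, in which case values at $T=\infty$ are understood as limits.

LEMMA. *Let an admissible arc of* (I) *on $[0,T]$, $0<T\le\infty$, satisfy*

$$p(0)=p(T)=0,\qquad z(0)\ge0\ge z(T). \tag{4.1}$$

*Then $|z|\le\rho^{18}$ along the arc. If $0<\rho<10^{-3}$, then*

$$\Big|\sin\frac1\rho\Big|\le515\,\rho. \tag{4.2}$$

We have $z'\ge z^2-\rho^{36}$, so that $z$ increases wherever $|z|>\rho^{18}$. A value greater than $\rho^{18}$ would therefore force $z(T)>0$, and a value less than $-\rho^{18}$ would force $z(0)<0$. This proves the first statement.

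Suppose now that $0<\rho<10^{-3}$, and put $R=1/\rho$. Choose $x_0$ with $|p(x_0)|=\rho$. Let $J=[x_-,x_+]$ be the largest interval containing $x_0$ on which

$$|x-x_0|\le\tfrac12,\qquad |p|\ge\rho/2 .$$

By (4.1) it is interior to the interval of the arc. Integration of (I) over $J$ gives

$$\int_J(|U|^2+|V|^2)\,dx\le2\rho^{18}+\rho^{36},$$

and by the inequality of Schwarz

$$\int_J|U|\,dx\le2\rho^9,\qquad\int_J|V|\,dx\le2\rho^9. \tag{4.3}$$

On $J$ write $q=1/p=a-ib$, where $a$ and $b$ are now both real functions of $x$. We have $R\le|q|\le2R$.

(a) *The point $p$ must cross both of the lines $\operatorname{Re}(p^2)=0$.*

For any complex numbers $\xi$ and $v$,

$$\operatorname{Re}\big[(|\xi|^2\xi-|v|^2v)(\bar\xi-\bar v)\big]=\tfrac12(|\xi|^2+|v|^2)\,|\xi-v|^2+\tfrac12(|\xi|^2-|v|^2)^2 .$$

It follows that $\big||\xi|^2\xi-|v|^2v\big|\ge\frac12|v|^2|\xi-v|$. Take $\xi=p'$ and $v=ip^2|p|^{-4/3}$, for which $|v|^2v=ip^2$. We find $|p'-v|\le2|q|^{4/3}|U|$. Since $q'=-q^2p'$, this yields

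$$q'=-i|q|^{4/3}+\eta,\qquad|\eta|\le2|q|^{10/3}|U| .$$

By (4.3),

$$\int_J|\eta|\,dx\le4(2R)^{10/3}\rho^9<\rho .$$

Hence for $x\le\tilde x$ in $J$,

$$|a(\tilde x)-a(x)|\le\rho,\qquad b(\tilde x)-b(x)\ge R^{4/3}(\tilde x-x)-\rho. \tag{4.4}$$

As $|b|\le2R$, the length of $J$ is at most $(4R+\rho)R^{-4/3}<5\rho^{1/3}<\frac12$. Neither end of $J$ is therefore $x_0\pm\frac12$, and so $|q(x_\pm)|=2R$.

Since $|q(x_0)|=R$, we have $|a|\le R+\rho$ on $J$. Consequently

$$b(x_\pm)^2\ge4R^2-(R+\rho)^2>(R+\rho)^2 .$$

But $|b(x_0)|\le R$, so that (4.4) gives $b(x_+)\ge-R-\rho$ and $b(x_-)\le R+\rho$. The signs are thus determined:

$$b(x_-)<-(R+\rho),\qquad b(x_+)>R+\rho. \tag{4.5}$$

In particular $b$ vanishes at some point of $J$, and there $|a|=|q|\ge R$. By (4.4), then,

$$R-\rho\le|a|\le R+\rho\quad\text{on }J. \tag{4.6}$$

By (4.5) and (4.6) there are points $x_1,x_2$ of $J$ with

$$b(x_1)=-|a(x_1)|,\qquad b(x_2)=|a(x_2)| .$$

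At both of them $\operatorname{Re}(p^2)=0$, by (3.2). If we put $\Delta=q(x_2)-q(x_1)$, then (4.4) and (4.6) show that

$$|\Delta+2iR|\le3\rho. \tag{4.7}$$

(b) *Between the crossings the phase of $w/p^6$ must return to its initial value.*

Put $W=wq^6$, an absolutely continuous function on $J$. By (2.2), whatever the values of $s$,

$$W(x_1)=W(x_2)=1 .$$

Substituting $p'=-p^2q'$ in the definition of $V$, we find

$$W'+Wq'=q^8V .$$

Multiply this equation by $e^{q-q(x_1)}$, whose modulus is at most $e^\rho<2$ by (4.4), and integrate from $x_1$ to $x_2$. By (4.3),

$$|e^\Delta-1|\le2\,(2R)^8\cdot2\rho^9=1024\,\rho .$$

By (4.7) we also have $|e^\Delta-e^{-2iR}|\le e^{3\rho}-1\le6\rho$. Therefore

$$2|\sin R|=|e^{-2iR}-1|\le1030\,\rho,$$

which is (4.2).

The numbers

$$\rho_k=\frac1{(k+\frac12)\pi}\qquad(k=1000,1001,\dots)$$

violate (4.2) and tend to zero. We call them the *excluded amplitudes*.

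COROLLARY. *No admissible arc of* (I) *or* (II) *satisfying* (4.1) *has an excluded amplitude. If $z(0)$ and $z(T)$ are not both zero, the amplitude of such an arc is positive.*

No bound on the controls, on $s$, or on the length of the interval has been used.

5\. **Families joining neighboring end points.** For either system let $Q_\alpha$ denote the point at which $z=\alpha$ and all the other coördinates vanish.

THEOREM 2. *Let $T>0$ and $\delta>0$. Neither* (I) *nor* (II) *has a family of admissible arcs $y(x,\alpha)$, $0\le x\le T$, $0\le\alpha\le\delta$, which joins $Q_\alpha$ to the origin, reduces to $E$ for $\alpha=0$, and has a component $p(x,\alpha)$ continuous in $(x,\alpha)$. The same is true of families joining the origin to $Q_{-\alpha}$.*

The arcs of such a family satisfy (4.1). Their amplitude is a continuous function of $\alpha$. It vanishes at $\alpha=0$, and by the Corollary it is positive at $\alpha=\delta$. It must therefore take an excluded value, which the Corollary forbids.

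Coron calls the origin *locally continuously reachable in small time* if, for each $T>0$, the states near the origin can be brought to it in the time $T$ by controls which depend continuously on the state in the norm of $L^1$, and which tend uniformly to zero with the state. In (I) and (II) the function $p$ is obtained from the controls by one or two integrations. Such controls would therefore give a family forbidden by Theorem 2. Together with Theorem 1 this settles his question.

COROLLARY. *There is a polynomial system, affine in the controls, which is locally controllable in small time at the origin, but for which the origin is not locally continuously reachable in small time.*

6\. **Feedback.** By a *continuous feedback* for (2.1) we mean a pair of equations

$$u=K(x,y,\xi),\qquad\xi'=H(x,y,\xi).$$

Here $\xi$ has finitely many components, possibly none, and $K$ and $H$ are continuous for $x\ge0$ and $(y,\xi)$ in a fixed neighborhood of the origin. With $Y=(y,\xi)$, the system becomes a differential equation

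$$Y'=F(x,Y). \tag{6.1}$$

Its solutions need not be unique. We call the feedback *stabilizing* if the following conditions hold.

(i) For each $\epsilon>0$ there is a $\delta>0$ such that every solution with $|Y(0)|\le\delta$ satisfies $|Y(x)|\le\epsilon$ for $x\ge0$.

(ii) For some $\delta_0>0$, the solutions with $|Y(0)|\le\delta_0$ tend to zero as $x$ becomes infinite, uniformly among themselves.

These conditions concern only the initial time $x=0$. Both are implied by uniform asymptotic stability.

If $F$ is periodic in $x$, they are implied by ordinary asymptotic stability. For suppose that (i) holds, and that each solution with $|Y(0)|\le\delta_0$ tends to zero, $\delta_0$ being small. If (ii) failed, there would be such solutions $Y_\nu$ with $|Y_\nu(x_\nu)|>\epsilon$ and $x_\nu\to\infty$. A subsequence would converge to a solution, uniformly on bounded intervals. At some multiple of the period this limit has norm less than the $\delta$ of (i), and so has $Y_\nu$ for large $\nu$. By periodicity and (i), $|Y_\nu|\le\epsilon$ from that point on, a contradiction.

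We shall use the theorem of Kneser in the following form [13, § 7]. *If all solutions of* (6.1) *with a given initial value exist on $[0,\tau]$ and remain in a compact part of the domain of $F$, they form a connected set in the topology of uniform convergence on $[0,\tau]$.*

THEOREM 3. *Neither* (I) *nor* (II) *admits a continuous feedback satisfying* (i) *and* (ii). *In particular, no continuous feedback makes the origin uniformly asymptotically stable, and no continuous periodic feedback makes it asymptotically stable.*

Suppose there were such a feedback. By (i), choose $\delta\le\delta_0$ so that the solutions with $|Y(0)|\le\delta$ remain in a closed ball interior to the neighborhood on which $F$ is defined. All of them can be continued to $[0,\infty)$.

For $0\le\alpha\le\delta$ let $\Sigma_\alpha$ be the set of solutions on $[0,\infty)$ with $y(0)=Q_\alpha$ and $\xi(0)=0$. It is not empty, by the theorem of Peano. By (ii), each of its members gives an admissible arc satisfying (4.1) with $T=\infty$. By (i), $\Sigma_0$ consists of the zero solution.

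Choose a member of $\Sigma_\delta$. Its amplitude is positive, and so exceeds some excluded amplitude $\rho_k$. By (ii) there is a $\tau$ such that $|p(x)|<\rho_k/2$ for $x\ge\tau$, for all members of all the sets $\Sigma_\alpha$. Put

$$\mu(Y)=\max_{0\le x\le\tau}|p(x)| .$$

If $\mu(Y)=\rho_k$ for one of these solutions, its amplitude would be $\rho_k$, contrary to the Corollary of § 4. By the theorem of Kneser it follows that, for each $\alpha$, either $\mu<\rho_k$ throughout $\Sigma_\alpha$ or $\mu>\rho_k$ throughout $\Sigma_\alpha$.

The interval $0\le\alpha\le\delta$ is thus divided into two classes. The first contains $0$ and the second contains $\delta$.

Each class is closed. For let $\alpha_\nu\to\alpha$ within one class, and choose $Y_\nu$ in $\Sigma_{\alpha_\nu}$. By the theorem of Ascoli a subsequence converges, uniformly on bounded intervals, to a member $Y$ of $\Sigma_\alpha$. Along it $\mu(Y_\nu)\to\mu(Y)\ne\rho_k$, so that $\alpha$ belongs to the same class.

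This contradicts the connectedness of the interval, and proves the theorem.

The connectedness and compactness used here hold also for upper semicontinuous differential inclusions with compact convex values [13, § 7]. In (II) the equations for $p,s,z$ do not contain the controls. For (II), therefore, the theorem remains true for locally bounded discontinuous feedback, if solutions are defined by replacing $F$ at each point by the closed convex hull of its limiting values there.

7\. **Normalcy. A criterion for continuous families.** We return to a general analytic system (2.1) on a fixed interval. An arc with bounded control is determined by its initial point and its control. We regard it as a point of the Banach space $X=\mathbf R^n\times L^\infty$. The map $\Phi$ which assigns to an arc its pair of end points is analytic on an open subset of $X$, and an arc is normal precisely when the differential of $\Phi$ is surjective there.

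A *continuous joining family through an arc* $E_0$ is a continuous right inverse of $\Phi$, defined near $\Phi(E_0)$ and taking the value $E_0$ there. A *normal path ending at* $E_0$ is a continuous curve $E_r$, $0\le r\le1$, in $X$, whose arcs have the end points of $E_0$ and are normal for $r>0$. The use of nearby normal arcs in place of an anormal one is the idea of Coron's return method [2], [5].

THEOREM 4. *If a normal path ends at $E_0$, there is a continuous joining family through $E_0$. Conversely, suppose that for every $T>0$ the equilibrium arc $E$ is a limit of normal arcs and has a continuous joining family through it. Then for every $T>0$ a normal path ends at $E$.*

Let $E_r$ be a normal path. By a partition of unity, choose linear right inverses $M_r$ of $d\Phi(E_r)$ which are continuous in $r$ for $0<r\le1$. By the implicit function theorem the equation

$$\Phi(E_r+M_rc)=\Phi(E_0)+\eta$$

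has a continuous solution $c(r,\eta)$, with $c(r,0)=0$, on a neighborhood of the set $0<r\le1$, $\eta=0$. Diminish this neighborhood so that $\|M_rc\|\le r$ in it. It contains a set of the form

$$0<r\le1,\qquad|\eta|\le d(r),$$

where $d$ is continuous and strictly increasing on $[0,1]$ and $d(0)=0$. To each small $\eta\ne0$ assign the arc $E_r+M_rc(r,\eta)$ with $r=d^{-1}(|\eta|)$. This arc depends continuously on $\eta$, and tends to $E_0$ as $\eta$ tends to zero. This proves the first statement.

For the converse, take a normal arc $N$ near the equilibrium on the middle third of $[0,T]$. If it is near enough, the arcs $rN$, $0\le r\le1$, formed by scalar multiplication in $X$, are all defined. Choose $2n$ directions in $X$ on which the determinant of $d\Phi(N)$ is not zero. The corresponding determinant of $d\Phi(rN)$ is analytic in $r$, so that $rN$ is normal for all small $r>0$.

On the first and last thirds of the interval, use the continuous joining family to connect the ends of $rN$ with the origin. The resulting arcs depend continuously on $r$ and reduce to $E$ for $r=0$. They are normal for small $r>0$, since an arc having a normal sub-arc is normal. After a change of parameter they form the required path.

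In our example $E$ is a limit of normal arcs with its own end points, by Theorem 1, but no normal path ends at $E$. Indeed the normal arcs are cut off from $E$ entirely. This is seen most clearly in a problem of Mayer with one variable end point.

Consider the admissible arcs of (I) on $[0,T]$ which satisfy the terminal conditions

$$y^1=0,\qquad y^2=Q_\alpha, \tag{7.1}$$

and let the quantity to be minimized be $\alpha$. Along $E$ the end values of the variations are restricted only by the equality of the two variations of $z$. The parameter $\alpha$ supplies the missing direction. By Theorem 7 of [1], $E$ is therefore normal relative to the conditions (7.1).

THEOREM 5. *In this problem $E$ does not afford even a weak relative minimum. Nevertheless, if a set of admissible arcs satisfying* (7.1) *with $\alpha\le0$ contains $E$ and is connected in the uniform topology, then $p=z=0$ on all its arcs, and none of them is normal in the sense of § 2. Consequently $E$ affords a relative minimum in every family of admissible arcs satisfying* (7.1) *which contains it and depends analytically on finitely many parameters.*

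The $k$-th loop, with $z(0)=0$, gives $\alpha<0$ by (3.4). These arcs tend uniformly to $E$ with their derivatives. This proves the first statement.

The arcs of the connected set satisfy (4.1). Their amplitudes form an interval which contains zero and contains no excluded amplitude. Hence $p=0$ on every one of them, and $z=0$ by the Lemma. Along such an arc $U=V=0$, so that the variation of $z$ is constant and the arc is not normal.

Finally, suppose that in an analytic family the parameter point of $E$ were a limit of points at which $\alpha<0$. The curve selection lemma [14] states that a point in the closure of a semianalytic set is the initial point of a continuous curve which otherwise lies in that set. It would give a continuous curve of arcs issuing from $E$, on which $\alpha<0$ except at $E$. This contradicts the statement just proved.

## References

[1] Morse and Myers. "The Problems of Lagrange and Mayer with Variable End Points," Proceedings of the American Academy of Arts and Sciences, vol. 66 (1931), no. 6.

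[2] Coron. "Control and Nonlinearity," Mathematical Surveys and Monographs, vol. 136, American Mathematical Society, 2007.

[3] Brockett. "Asymptotic Stability and Feedback Stabilization," in Differential Geometric Control Theory, Birkhäuser, 1983, pp. 181–191.

[4] Sontag and Sussmann. "Remarks on Continuous Feedback," Proceedings of the 19th IEEE Conference on Decision and Control, 1980, pp. 916–921.

[5] Coron. "Global Asymptotic Stabilization for Controllable Systems without Drift," Mathematics of Control, Signals, and Systems, vol. 5 (1992), pp. 295–312.

[6] Coron. "On the Stabilization in Finite Time of Locally Controllable Systems by Means of Continuous Time-Varying Feedback Law," SIAM Journal on Control and Optimization, vol. 33 (1995), pp. 804–833.

[7] Marbach. "Time-Iteration Methods for Controllability," arXiv:2602.19272 (2026).

[8] Clarke, Ledyaev, Sontag and Subbotin. "Asymptotic Controllability Implies Feedback Stabilization," IEEE Transactions on Automatic Control, vol. 42 (1997), pp. 1394–1407.

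[9] Artstein. "Stabilization with Relaxed Controls," Nonlinear Analysis, vol. 7 (1983), pp. 1163–1173.

[10] Kawski. "Control Variations with an Increasing Number of Switchings," Bulletin of the American Mathematical Society, vol. 18 (1988), pp. 149–152.

[11] Liu and Sussmann. "Shortest Paths for Sub-Riemannian Metrics on Rank-Two Distributions," Memoirs of the American Mathematical Society, vol. 118 (1995), no. 564.

[12] Cavallucci, Le Donne and Nicolussi Golo. "Carnot Geodesics with Hölder Controls," arXiv:2610.38481 (2026).

[13] Filippov. "Differential Equations with Discontinuous Righthand Sides," Kluwer, 1988.

[14] Łojasiewicz. "Ensembles semi-analytiques," Institut des Hautes Études Scientifiques, 1965.
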